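# The Price of Color-Blindness in Welfare-Centric Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-centric clustering, as formulated by Zhang, Esmaeili and Morgenstern, charges each demographic group for its distances and for its disproportionate representation. Their algorithms may send two people at the same location to different centers because of their groups. We ask how much welfare is lost when the assignment may depend only on location, and we determine the worst case up to absolute constants.

Suppose there are $\ell$ groups and the normalized optimum is $\varepsilon\le1$. Then the best color-blind clustering has worst-case value $\Theta(\min\{1,(\ell\varepsilon)^{1/2}\})$ for $k$-median costs and $\Theta(\min\{1,(\ell^2\varepsilon)^{1/3}\})$ for $k$-means costs. This holds for both the Rawlsian and the Utilitarian objective, with no dependence on the number of points or clusters. For the Utilitarian objective in Euclidean space with equal-sized groups, $\ell$ is replaced by $\sqrt\ell$. The upper bounds are deterministic and algorithmic, and the lower bounds hold even for lotteries. Our main tool is a low-diameter partition theorem for signed measures that avoids the usual logarithmic loss.

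## 1 Introduction

Assigning pupils to schools or residents to service centers is a clustering problem in which both travel and demographic composition matter. Zhang, Esmaeili and Morgenstern [1] combine the two in a disutility for each group. They minimize either the largest disutility (the Rawlsian objective) or the sum (the Utilitarian objective). Their algorithms choose centers and then assign individuals by a linear program that reads each individual's group, or *color*. They also show that replacing this step by the nearest-center assignment can be arbitrarily bad.

Assignment by color is often not an option. For example, *Parents Involved v. Seattle* [2] struck down plans that assigned individual pupils by race, and Justice Kennedy's concurrence named demographically informed attendance zones as an alternative. This suggests a question. *If some clustering has small disutility, must there be a color-blind clustering with small disutility?*

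A multiplicative guarantee is impossible. Take two equally large neighborhoods at a small distance $s$, with red fractions $(1+s)/2$ and $(1-s)/2$. Exchanging a $\Theta(s)$ fraction of the residents balances both, at disutility $\Theta(s^2)$. A zoning must either keep the imbalance or merge the neighborhoods, and each choice costs $\Theta(s)$.

One might expect the loss to grow with the number of neighborhoods, since a boundary that suits one group can hurt another. We show that it does not. For a fixed number of groups and $k$-median costs, the square root in this example is the worst case in every metric space.

**Our Contributions and Outline.** Section 2 discusses earlier work, and Section 3 defines color-blind solutions. Section 4 gives the partition theorem (Theorem 4.4) and uses it to convert any clustering into a zoning (Theorem 4.6). Section 5 gives matching lower bounds. All proofs are in the Appendix.

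## 2 Related Work

Proportional mixing was introduced in [3] and generalized in [4, 5]. Dickerson et al. [6] argued for optimizing welfare instead, and [1] supplied the objectives studied here. The algorithms in this line, including the recent ones of [7, 8], assign points by color.

Rules that are designed with demographic data but applied without it have been studied in classification [9], regression [10] and optimal transport [11]. The closest setting to ours is that of [12], which studies geographical partitions under representation constraints. We know of no earlier bound comparing color-blind and unrestricted clustering welfare, apart from the additive constant that the nearest-center assignment loses [1, Appendix E].

The standard tool for such a comparison would be a low-diameter partition. On $k$ points, for edges of total weighted length $W$, there is a partition of radius $\Delta$ that cuts weight $O(\log k)W/\Delta$ [13, 14]. In Euclidean space the factor is $O(\sqrt{\log k})$, by [15] and dimension reduction. Neither factor can be made independent of $k$, and the same logarithm appears in fair clustering algorithms based on tree embeddings [7, 16]. We need to control only the *net* flow out of each part. Cancellation then lets us replace these factors by $O(\ell)$ and $O(\sqrt\ell)$.

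Our proof combines several known techniques: region growing [13], the minimum-cut clustering of Flake, Tarjan and Tsioutsiouliklis [17], and Beck–Fiala rounding [18]. It also uses a variant of the functional Steiner point from convex body chasing [19, 20], which in the Euclidean case we regularize in the manner of Lasry and Lions [21].

## 3 Problem Statement

We follow [1]. A set $\mathcal C$ of $n$ points lies in a metric space with distance $d$, and several points may share a location. Point $j$ has color $\chi(j)\in\mathcal H$, where $|\mathcal H|=\ell\ge2$. The points of color $h$ form $\mathcal C^h$, with $n_h=|\mathcal C^h|$ and $r_h=n_h/n$. Fix $p\in\{1,2\}$, $\lambda\in(0,1)$, and tolerances $\alpha_h\ge0$ and $\beta_h\in[0,r_h]$.

A solution is a set $S$ of at most $k$ centers with an assignment $\phi:\mathcal C\to S$. Let $c^i\in\mathbb R^{\mathcal H}_{\ge0}$ list the color counts of cluster $i$. Define

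$$\omega_h(c)=\max\{c_h-(r_h+\alpha_h)\|c\|_1,\ (r_h-\beta_h)\|c\|_1-c_h,\ 0\},$$

$$\mathcal D_h=\sum_{j\in\mathcal C^h}d^p(j,\phi(j)),\qquad \mathcal V_h=\sum_{i\in S}\omega_h(c^i),\qquad D_h=\frac{\lambda\mathcal D_h+(1-\lambda)\mathcal V_h}{n_h}.$$

The objectives are

$$\textbf{Rawlsian: } R=\max_hD_h,\qquad\qquad \textbf{Utilitarian: } \bar U=\frac1\ell\sum_hD_h.$$

We divide the Utilitarian objective of [1] by $\ell$ so that the two have the same scale. For a fractional assignment $(x_{ij})$, distance costs and color counts are weighted by $x_{ij}$.

We use two notions of color-blindness. Let $\mathrm{nrst}(j)$ be the center nearest to $j$, with ties broken by a fixed order on $S$.

- A **zoning** is a solution with $\phi=\psi\circ\mathrm{nrst}$ for some $\psi:S\to S$. Its clusters are unions of Voronoi cells of $S$.
- A **color-blind lottery** is a random solution in which $\phi(j)$ and $\phi(j')$ have the same distribution whenever $j$ and $j'$ share a location. Its value is the expected objective.

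Every zoning is a color-blind lottery. We prove upper bounds for zonings and lower bounds for lotteries. In both cases the designer knows the demographics.

Finally, set

$$\Gamma=\max_h\Big(1+\frac{\alpha_h}{r_h}\Big),\qquad T(L,\varepsilon)=\min\big\{1,(L^p\varepsilon)^{1/(p+1)}\big\}.$$

The experiments in [1] use $\alpha_h=\beta_h=\delta r_h$ with $\delta\le0.1$, so there $\Gamma\le1.1$. In running times, arithmetic on distances has unit cost.

## 4 Algorithms and Theoretical Guarantees

Any assignment differs from the nearest-center assignment by a flow of people between centers, with one coordinate per color. Suppose we group the centers so that little net flow of any color leaves any part. Then merging the Voronoi cells of each part gives nearly the same color counts as merging the given clusters, and merging clusters never increases the violation. We first solve this grouping problem.

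### 4.1 Algorithm for Balanced Partitions: BalancedPartition

A *network* is a finite metric space $V$ with edges $e=(u_e,v_e)$, $u_e\ne v_e$, each carrying a vector $F_e\in\mathbb R^{\ell}$. Parallel edges are allowed. Edge $e$ has weight $f_e=\|F_e\|_1$ and length $d_e=d(u_e,v_e)$. The *volume* of the network and the *charge* of a vertex are

$$W=\sum_ef_ed_e,\qquad \sigma(v)=\sum_{e:u_e=v}F_e-\sum_{e:v_e=v}F_e.$$

A *fractional map of radius $\Delta$* is a row-stochastic matrix $(y_{vi})_{v,i\in V}$ with $y_{vi}=0$ whenever $d(v,i)>\Delta$. Its *imbalance* in coordinate $h$ is

$$\eta_h(y)=\sum_{i\in V}\Big|\sum_{v\in V}y_{vi}\,\sigma_h(v)\Big|.$$

We identify maps $\psi:V\to V$ with integral matrices.

Let $w(v)=\sum_{e\ni v}f_ed_e$, so that $w(V)=2W$. These numbers stay fixed throughout the algorithm. For $X\subseteq V$, let $B_X(v,t)$ be the closed ball in $X$, and let $\mathrm{cut}_X(A)$ be the weight of the edges between $A$ and $X\setminus A$.

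> **Algorithm 1: BalancedPartition**
>
> **Input:** a network, a radius $\Delta>0$, and a parameter $M\ge1$.
>
> Rescale distances so that $\Delta=8$, and set $X=V$. Repeat the following, stopping as soon as $X$ is empty.
>
> 1. While some $v\in X$ has $w(B_X(v,2))\le M\,w(B_X(v,1))$, choose $t\in[1,2]$ minimizing $\mathrm{cut}_X(B_X(v,t))$. Map this ball to $v$ and delete it from $X$.
> 2. Find atoms $(A_z)_{z\in Z}$ with union $Y\subseteq X$, and their contracted network (Lemma 4.1).
> 3. Find a fractional map of the contracted network (Lemma 4.2) and round it (Lemma 4.3).
> 4. Map all of $A_z$ to the image of $z$, for each $z\in Z$. Delete $Y$ from $X$.

A vertex with a very large charge is an obstacle to rounding. Step 2 removes this obstacle by grouping vertices into atoms whose charges are bounded by the nearby volume.

**Lemma 4.1.** *For nonempty $X\subseteq V$, one can find in polynomial time a nonempty $Z\subseteq X$ and disjoint sets $A_z\ni z$, $z\in Z$, with union $Y\subseteq X$, such that:*

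1. *$A_z\subseteq B_X(z,2)$.*
2. *$w(X\setminus Y)\le w(X)/2$ and $\mathrm{cut}_X(Y)\le w(X)$.*
3. *$\mathrm{cut}_Y(A_z)\le2w(B_X(z,1))$.*
4. *The contracted network has volume at most $w(X)/2$. This network on $Z$ is formed from the edges inside $Y$ by moving each endpoint in $A_z$ to $z$ and deleting loops.*

The next lemma is where cancellation enters. Its dual asks for a Lipschitz choice of points from convex sets in $\mathbb R^\ell$. The Lipschitz constant depends on $\ell$ but not on the number of sets.

**Lemma 4.2.** *Every network of volume $W$ has a fractional map $y$ of radius $1$ with $\max_h\eta_h(y)\le2W$. If its metric is Euclidean, it also has one with $\sum_h\eta_h(y)\le7\sqrt\ell\,W$. Both can be found by linear programming.*

Rounding costs only the charges of a well-separated set of vertices. By Lemma 4.1(3), these can be paid for by disjoint balls.

**Lemma 4.3.** *Given a fractional map $y$ of radius $1$, one can find in polynomial time a map $\psi$ of radius $6$ and a vertex set $N$ with pairwise distances greater than $4$, such that for every $h$,*

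$$\eta_h(\psi)\le\eta_h(y)+2\sum_{c\in N}\|\sigma(c)\|_1.$$

Together the three lemmas give the partition theorem.

**Theorem 4.4.** *BalancedPartition runs in polynomial time and returns a map $\psi$ of radius $\Delta$.*

*(a) In any metric, with $M=1$, we have $\eta_h(\psi)\le256\,W/\Delta$ for every $h$.*

*(b) In Euclidean space of any dimension, with $M=\sqrt\ell$ and the second map of Lemma 4.2, we have $\sum_h\eta_h(\psi)\le336\sqrt\ell\,W/\Delta$.*

### 4.2 Algorithm for the Rawlsian and Utilitarian Objectives: ZoningAlg

Below, $\mathbf e_h$ is the $h$-th unit vector.

> **Algorithm 2: ZoningAlg**
>
> **Input:** a possibly fractional solution $(S,x)$ of value $(1-\lambda)\varepsilon$, and a parameter $L\ge1$.
>
> 1. Set $T=T(L,\varepsilon)$. If $T\in\{0,1\}$, return $(S,\mathrm{nrst})$.
> 2. Build a network on $S$. For each point $j$ and center $i\ne\mathrm{nrst}(j)$, add an edge $(\mathrm{nrst}(j),i)$ carrying $x_{ij}\mathbf e_{\chi(j)}/n_{\chi(j)}$.
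> 3. Define $\Delta$ by $\lambda\Delta^p=(1-\lambda)T$, and compute $\psi$ by BalancedPartition.
> 4. Return $(S,\psi\circ\mathrm{nrst})$.

Unprimed quantities refer to the input and primed ones to the output.

**Lemma 4.5.** *The network has volume $W\le2\sum_h(\mathcal D_h/n_h)^{1/p}$. For every $h$,*

$$\Big(\frac{\mathcal D'_h}{n_h}\Big)^{1/p}\le\Big(\frac{\mathcal D_h}{n_h}\Big)^{1/p}+\Delta,\qquad \frac{\mathcal V'_h}{n_h}\le\frac{\mathcal V_h}{n_h}+\eta_h(\psi)+\Gamma\sum_{h'}r_{h'}\eta_{h'}(\psi).$$

The choice of $\Delta$ balances the added distance against the added violation, which yields the main guarantee.

**Theorem 4.6.** *Given a solution of value $(1-\lambda)\varepsilon$, ZoningAlg returns in polynomial time a zoning of value at most*

$$(1-\lambda)\big(\varepsilon+O(T(L,\varepsilon))\big),$$

*with an absolute implied constant, in each of the following cases:*

*(a) The objective is $R$ or $\bar U$, the metric is arbitrary, and $L=\Gamma\ell$.*

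*(b) The objective is $\bar U$, the metric is Euclidean, and $L=\Gamma\sqrt\ell\cdot(\ell\max_hr_h)$.*

**Remark 4.7.** The linear programs of [1, Section 4] give fractional solutions of value at most $\rho\,\mathrm{OPT}$, where $\rho=2+\alpha$ for $p=1$ and $\rho=6+4\alpha$ for $p=2$. Here $\alpha$ is the ratio of the socially fair or weighted clustering algorithm that chooses the centers. For fixed $\ell$ and $\Gamma$, we therefore find in polynomial time a zoning of value

$$\rho\,\mathrm{OPT}+O\big((\rho\,\mathrm{OPT})^{1/(p+1)}\big).$$

The additive term does not involve $k$ or $n$.

## 5 Necessity of the Loss

The hard instances are grids on which each pair of groups is slightly segregated along its own axis. A rule that sees colors moves each person at most one step along one axis. A color-blind rule must move people far along many axes at once.

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$ and $m=\lfloor\ell/2\rfloor$, and let $\alpha_h=\beta_h=\delta r_h$ for a rational $\delta\in[0,1/2]$. Give $\mathbb R^m$ either the norm $\|\cdot\|_1$, with $L=m$, or the Euclidean norm, with $L=\sqrt m$. There is an instance in $\mathbb R^m$ with equal-sized groups such that:*

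1. *Some solution has $\bar U\le R\le(1-\lambda)\varepsilon$.*
2. *Every color-blind lottery, with any number of centers anywhere in $\mathbb R^m$, has $\mathbb E R\ge\mathbb E\bar U\ge(1-\lambda)T(L,\varepsilon)/256$.*

Since $\Gamma\le3/2$, $m\ge\ell/3$ and $\varepsilon\le T(L,\varepsilon)$, this matches Theorem 4.6.

**Corollary 5.2.** *With $\varepsilon$ and $\delta$ as above, consider all instances whose optimum is at most $(1-\lambda)\varepsilon$. For either objective, the worst-case value of the best zoning is*

$$\Theta\big((1-\lambda)\min\{1,(\ell^p\varepsilon)^{1/(p+1)}\}\big).$$

*For $\bar U$ on Euclidean instances with equal-sized groups, the same holds with $\sqrt\ell$ in place of $\ell$. Both statements also hold for the best color-blind lottery.*

The Euclidean improvement does not extend to Rawlsian zonings, even in one dimension.

**Proposition 5.3.** *Let $p=1$, $\alpha_h=\beta_h=0$ and $\ell=2m$. For arbitrarily small $\varepsilon>0$, there are instances on the line with equal-sized groups and Rawlsian optimum at most $(1-\lambda)\varepsilon$, in which every zoning has $R\ge(1-\lambda)\sqrt{m\varepsilon}/4$.*

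## Appendix A: Useful Facts

**Fact A.1.** *The function $\omega_h$ is subadditive on nonnegative vectors, and*

$$|\omega_h(c)-\omega_h(c')|\le|c_h-c'_h|+\Gamma r_h\|c-c'\|_1.$$

*Moreover, $\mathcal V_h\le2n_h$ in every solution, as noted in [1].*

*Proof.* On nonnegative vectors $\omega_h$ is a maximum of three linear functions, each of which satisfies the displayed bound. This gives the first two claims. For the last, sum $\omega_h(c)\le c_h+r_h\|c\|_1$ over the clusters. ∎

Write $\mathrm{vol}(X)$ for the sum of $f_ed_e$ over the edges inside $X$. Thus $\mathrm{vol}(X)\le w(X)/2$.

**Fact A.2.** *For $v\in X$ and $t_0>0$,*

$$\int_0^\infty\mathrm{cut}_X(B_X(v,t))\,dt\le\mathrm{vol}(X),\qquad \int_0^{t_0}\mathrm{cut}_X(B_X(v,t))\,dt\le w(B_X(v,t_0)).$$

*Proof.* An edge $e$ is cut for a set of radii of measure at most $d_e$. If it is cut at some $t\le t_0$, it has an endpoint in $B_X(v,t_0)$. ∎

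## Appendix B: Omitted Proofs

### Proof of Lemma 4.1

For $Q\subseteq X$ let $\Phi(Q)=\mathrm{cut}_X(Q)+w(Q)$. Since the cut function is submodular and posimodular and $w\ge0$,

$$\Phi(Q\cap Q')+\Phi(Q\cup Q')\le\Phi(Q)+\Phi(Q'),$$

$$\Phi(Q\setminus Q')+\Phi(Q'\setminus Q)\le\Phi(Q)+\Phi(Q').$$

Let $Q_v$ be the inclusion-minimal minimizer of $\Phi$ among sets containing $v$. It is found by one minimum-cut computation, after joining every $u\in X$ to a new sink with capacity $w(u)$.

These sets form a laminar family:

- If $u\in Q_v$, then $\Phi(Q_u\cup Q_v)\ge\Phi(Q_v)$, so $\Phi(Q_u\cap Q_v)\le\Phi(Q_u)$. Minimality gives $Q_u\subseteq Q_v$.
- If $u\notin Q_v$ and $v\notin Q_u$, the second inequality shows that $Q_u\setminus Q_v$ and $Q_v\setminus Q_u$ are minimizers for $u$ and $v$. Minimality gives $Q_u\cap Q_v=\emptyset$.

Hence the maximal sets partition $X$. Write them as $Q_z$, $z\in Z$.

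Fix $Q=Q_z$. For $u\in Q$, let $\mathrm{out}(u)$ be the weight of the edges from $u$ to $X\setminus Q$. Let $B_t=B_Q(z,t)$. Expanding $\Phi(Q)\le\Phi(B_t)$ gives

$$\mathrm{out}(Q\setminus B_t)+w(Q\setminus B_t)\le\mathrm{cut}_Q(B_t).\tag{1}$$

Integrating over $t\ge0$ and using Fact A.2, we obtain

$$\sum_{u\in Q}d(z,u)\,\mathrm{out}(u)\le\mathrm{vol}(Q).\tag{2}$$

By Fact A.2 again, some $t\in[1,2]$ has $\mathrm{cut}_Q(B_t)\le w(Q)/2$. Set $A_z=B_t$. Property 1 is immediate.

*Property 2.* By (1), both $w(Q\setminus A_z)$ and $\mathrm{out}(Q\setminus A_z)$ are at most $w(Q)/2$. Every edge between $Y$ and $X\setminus Y$ is counted in some $\mathrm{cut}_{Q_z}(A_z)$ or in some $\mathrm{out}(Q_z\setminus A_z)$. Summing over $z$ gives both bounds.

*Property 3.* For every $t\in[0,1]$,

$$\mathrm{cut}_Y(A_z)\le\mathrm{cut}_X(Q_z)\le\Phi(Q_z)\le\Phi(B_X(z,t)).$$

By Fact A.2, the average of the right side over $t\in[0,1]$ is at most $2w(B_X(z,1))$.

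*Property 4.* An edge that survives contraction joins some $u\in Q_z$ to some $u'\in Q_{z'}$ with $z\ne z'$. Its length grows by at most $d(z,u)+d(z',u')$. By (2), the total growth in volume is at most $\sum_z\mathrm{vol}(Q_z)$. No edge inside a set $Q_z$ survives, so the new volume is at most $\mathrm{vol}(X)\le w(X)/2$. ∎

### Proof of Lemma 4.2

We start with the selection statement.

**Claim B.1.** *Let $\theta_i\in[-1,1]^\ell$ for $i\in V$, and let $a_h>0$ with $\sum_ha_h=1$. Put $K(v)=\mathrm{conv}\{\theta_i:d(v,i)\le1\}$. There is a function $g$ on $V$ with $g(v)\in K(v)$ such that each $g_h$ is $(2/a_h)$-Lipschitz. If $V$ is Euclidean, there is one such that each $g_h$ is $(7/\sqrt{a_h})$-Lipschitz.*

*Proof.* Let $\Omega=\prod_h[-a_h,a_h]$, so that $|\langle\xi,\theta_i\rangle|\le1$ for $\xi\in\Omega$. In both cases we construct convex Lipschitz functions $H_v$ that have a subgradient in $K(v)$ at every point of $\Omega$. We then set

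$$g(v)=\mathbb E\,\nabla H_v(\xi)\in K(v),$$

where $\xi$ is uniform in $\Omega$. Let $\xi^\pm$ be $\xi$ with coordinate $h$ replaced by $\pm a_h$. Integrating in that coordinate gives

$$g_h(v)=\frac1{2a_h}\,\mathbb E\big[H_v(\xi^+)-H_v(\xi^-)\big].\tag{3}$$

*General metrics.* Let

$$H_v(\xi)=\max_{i\in V}\big(\langle\xi,\theta_i\rangle-2d(v,i)\big).$$

Comparison with $i=v$ shows that every maximizer has $d(v,i)\le1$, and its $\theta_i$ is a subgradient. Since $H_v(\xi)$ is $2$-Lipschitz in $v$, the claim follows from (3).

*Euclidean metrics.* For a probability vector $\pi$ on $V$, let $b_\pi=\sum_i\pi_i\,i$ and $\theta_\pi=\sum_i\pi_i\theta_i$. For any $v$ in the ambient space, define

$$J_{v,\xi}(\pi)=\langle\xi,\theta_\pi\rangle-6\sum_i\pi_i\|i-v\|^2-6\|b_\pi-v\|^2,\qquad H_v(\xi)=\max_\pi J_{v,\xi}(\pi).$$

Let $v\in V$ and let $\pi$ be a maximizer. Moving mass from a support point $i$ to $v$ cannot increase $J$ to first order, so

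$$6\|i-v\|^2+12\langle b_\pi-v,\,i-v\rangle\le\langle\xi,\theta_i-\theta_v\rangle\le2.$$

Averaging over $\pi$ and applying Jensen's inequality gives $18\|b_\pi-v\|^2\le2$, that is, $\|b_\pi-v\|\le1/3$. Therefore $6\|i-v\|^2-4\|i-v\|\le2$, which forces $\|i-v\|\le1$. Thus the subgradient $\theta_\pi$ lies in $K(v)$.

Now let $v$ be any point of the ambient space. Expanding the quadratic $J_{v,\xi}$ at a maximizer $\pi$ shows that for every $\pi'$,

$$J_{v,\xi}(\pi)-J_{v,\xi}(\pi')\ge6\|b_\pi-b_{\pi'}\|^2.\tag{4}$$

So all maximizers have the same mean $b(v,\xi)$. By Danskin's theorem, $H_v(\xi)$ is differentiable in $v$, with gradient $24(b(v,\xi)-v)$.

Let $\pi^\pm$ be maximizers for $\xi^\pm$. Adding the two corresponding instances of (4) gives

$$12\|b_{\pi^+}-b_{\pi^-}\|^2\le\langle\xi^+-\xi^-,\,\theta_{\pi^+}-\theta_{\pi^-}\rangle\le4a_h.$$

Hence $v\mapsto H_v(\xi^+)-H_v(\xi^-)$ has gradient of norm at most $24\sqrt{a_h/3}$. By (3), the Lipschitz constant of $g_h$ is at most $12/\sqrt{3a_h}<7/\sqrt{a_h}$. ∎

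We now prove the lemma. Let $W_h=\sum_e|F_{e,h}|d_e$, so that $\sum_hW_h=W$. We may assume $W>0$. For the first bound, discard the coordinates with $W_h=0$, since their charges vanish.

The quantity $\max_h\eta_h(y)$ is the maximum of

$$\sum_{v,i,h}y_{vi}\,\mu_h\theta_{ih}\,\sigma_h(v)\tag{5}$$

over probability vectors $\mu$ and vectors $\theta_i\in[-1,1]^\ell$. The arrays $\zeta_{ih}=\mu_h\theta_{ih}$ form the compact convex set $\{\zeta:\sum_h\max_i|\zeta_{ih}|\le1\}$. By the minimax theorem, it suffices to find, for each fixed $\mu$ and $\theta$, a fractional map of radius $1$ that makes (5) at most $2W$.

Apply Claim B.1 with $a_h=W_h/W$. Since $g(v)\in K(v)$, some $y$ of radius $1$ has $\sum_iy_{vi}\theta_i=g(v)$ for all $v$. For this $y$, (5) equals

$$\sum_h\mu_h\sum_eF_{e,h}\big(g_h(u_e)-g_h(v_e)\big)\le\sum_h\mu_h\frac{2W_h}{a_h}=2W.$$

For $\sum_h\eta_h(y)$, use the same argument with every $\mu_h=1$ and the Euclidean case of Claim B.1 with $a_h=1/\ell$. The bound becomes $\sum_h7\sqrt\ell\,W_h=7\sqrt\ell\,W$.

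Minimizing either quantity over $y$ is a linear program of polynomial size. ∎

### Proof of Lemma 4.3

Call $s(v)=\|\sigma(v)\|_1$ the size of $v$. Scan the vertices by decreasing size, and put a vertex in $N$ if it is farther than $4$ from all those already chosen. Every vertex then has a member of $N$ of at least its size within distance $4$.

*Merging.* For each nonzero column $i$ of $y$, take a largest vertex $v_i$ in its support. Choose $c(i)\in N$ within distance $4$ of $v_i$ with $s(c(i))\ge s(v_i)$. Set $y'_{vc}=\sum_{i:c(i)=c}y_{vi}$. Merging columns does not increase any $\eta_h$. The support of a column of $y$ has diameter at most $2$, so

$$y'_{vc}>0\quad\Longrightarrow\quad d(v,c)\le6\ \text{ and }\ s(v)\le s(c).\tag{6}$$

*Rounding.* Call an entry of $y'$ floating if it lies in $(0,1)$. Call a pair $(c,h)$ active if

$$\sum_{v:\ y'_{vc}\text{ floating}}|\sigma_h(v)|>2s(c).$$

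Suppose there are $\nu>0$ floating entries, of which $\nu_c$ are in column $c$. By (6), the left sides above sum over $h$ to at most $\nu_cs(c)$. So there are fewer than $\nu/2$ active pairs in total. A row with a floating entry has at least two, so there are at most $\nu/2$ such rows.

Consequently, some nonzero change of the floating entries preserves all row sums and all sums $\sum_vy'_{vc}\sigma_h(v)$ with $(c,h)$ active. Move in that direction until another entry becomes integral, and repeat. Integral entries never change, so the final map has radius $6$.

The sum for $(c,h)$ is constant while the pair is active, and it changes by at most $2s(c)$ afterwards. Summing over $c\in N$ proves the bound. ∎

### Proof of Theorem 4.4

We work in the rescaled metric, where $\Delta=8$. Every iteration deletes a vertex, so the algorithm runs in polynomial time. Step 1 moves a vertex by at most $2$, and Step 4 by at most $2+6=8$.

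Let $X_1,X_2,\dots$ be the sets $X$ at the successive executions of Step 2, and let $Y_1,Y_2,\dots$ be the corresponding unions of atoms. By Lemma 4.1(2),

$$\sum_rw(X_r)\le2w(V)=4W.\tag{7}$$

The balls of Step 1 and the sets $Y_r$ partition $V$ into *blocks*. For fixed $\psi$, each $\eta_h(\psi)$ is subadditive over any division of the edges into classes. We bound three classes separately.

*Edges between blocks.* By Fact A.2, a ball $B$ deleted in Step 1 satisfies

$$\mathrm{cut}_X(B)\le w(B_X(v,2))\le M\,w(B).$$

Together with Lemma 4.1(2) and (7), this shows that the edges between blocks have total weight at most $(2M+4)W$. An edge contributes at most twice its weight to $\sum_h\eta_h$. So this class contributes at most $(4M+8)W$ to that sum.

*Edges inside a ball.* These contribute nothing, because both endpoints have the same image.

*Edges inside $Y_r$.* Their imbalance equals that of the rounded map on the contracted network. By Lemma 4.1(3), and because Step 1 has terminated, the charge of $z$ in that network satisfies

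$$\|\sigma(z)\|_1\le\mathrm{cut}_{Y_r}(A_z)\le2w(B_{X_r}(z,1))\le\frac2M\,w(B_{X_r}(z,2)).$$

The balls $B_{X_r}(c,2)$ for $c\in N$ are disjoint. So rounding adds at most $4w(X_r)/M$ to each $\eta_h$, and at most $16W/M$ over all $r$. By Lemma 4.1(4) and (7), the contracted networks have total volume at most $2W$. Lemma 4.2 therefore bounds the total fractional imbalance by $4W$ per coordinate in case (a), and by $14\sqrt\ell\,W$ over all coordinates in case (b).

In case (a) we obtain $\eta_h\le(12+16+4)W=32W$. In case (b) we obtain

$$\sum_h\eta_h\le\big(4\sqrt\ell+8+16\sqrt\ell+14\sqrt\ell\big)W\le42\sqrt\ell\,W.$$

Undoing the rescaling replaces $W$ by $8W/\Delta$. ∎

### Proof of Lemma 4.5

We have $d(\mathrm{nrst}(j),i)\le2d(j,i)$. By Jensen's inequality,

$$W\le2\sum_h\frac1{n_h}\sum_{j\in\mathcal C^h}\sum_ix_{ij}\,d(j,i)\le2\sum_h(\mathcal D_h/n_h)^{1/p}.$$

The new distance of $j$ is at most $d(j,\mathrm{nrst}(j))+\Delta$, and $d^p(j,\mathrm{nrst}(j))\le\sum_ix_{ij}d^p(j,i)$. Minkowski's inequality gives the distance bound.

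For the violation, note that $n_h\sigma_h(v)$ is the count of color $h$ at center $v$ under $\mathrm{nrst}$, minus its count under $x$. Let $\hat c^{\,i}$ be the count vector of cluster $i$ in the zoning. Let $\tilde c^{\,i}=\sum_{v:\psi(v)=i}c^v$ be the count vector obtained by merging the input clusters. Then

$$\sum_i|\hat c^{\,i}_h-\tilde c^{\,i}_h|=n_h\eta_h(\psi).$$

By Fact A.1, $\sum_i\omega_h(\tilde c^{\,i})\le\mathcal V_h$, and hence

$$\mathcal V'_h\le\mathcal V_h+n_h\eta_h(\psi)+\Gamma r_h\sum_{h'}n_{h'}\eta_{h'}(\psi).$$

Dividing by $n_h$ finishes the proof. ∎

### Proof of Theorem 4.6

If $T=0$, every point lies at its center, so the input already is the nearest-center assignment. If $T=1$, that assignment increases no $\mathcal D_h$ and has $\mathcal V'_h/n_h\le2$ by Fact A.1.

Now assume $0<T<1$. Then $\varepsilon=T^{p+1}/L^p\le T$. Put

$$\tau_h=\frac{\lambda\mathcal D_h}{(1-\lambda)n_h}.$$

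The mean of the $\tau_h$ is at most $\varepsilon$. For the Rawlsian objective, each $\tau_h$ is at most $\varepsilon$.

*Distances.* Lemma 4.5 gives $\tau'_h\le(\tau_h^{1/p}+T^{1/p})^p\le\tau_h+T+2\sqrt{\tau_hT}$. In the Rawlsian case, each $\tau_h$ therefore grows by at most $3T$. In the Utilitarian case, their mean grows by at most $3T$, by concavity.

*Violations.* By Lemma 4.5 and concavity,

$$\frac W\Delta\le2\sum_h(\tau_h/T)^{1/p}\le2\ell(\varepsilon/T)^{1/p}=\frac{2\ell T}{L}.$$

In case (a), use Theorem 4.4(a). Each $\mathcal V_h/n_h$ grows by at most

$$(1+\Gamma)\cdot256\cdot\frac{2\ell T}L\le1024\,T.$$

In case (b), use Theorem 4.4(b). The mean of the $\mathcal V_h/n_h$ grows by at most

$$\Big(\frac1\ell+\Gamma\max_hr_h\Big)\cdot336\sqrt\ell\cdot\frac{2\ell T}L\le1344\,T.$$

Since $D_h=(1-\lambda)(\tau_h+\mathcal V_h/n_h)$, the theorem follows. ∎

### Proof of Theorem 5.1

*The instance.* Let $T=T(L,\varepsilon)$ and $q=\lceil1/T\rceil$, so that $1/T\le q\le2/T$. Define $s$ by $\lambda s^p=(1-\lambda)\varepsilon$. Let

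$$G=\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(q-\tfrac12)\}^m,\qquad o=-2sq^2(1,\dots,1),\qquad k=|G|+1.$$

For each axis $a\in\{1,\dots,m\}$ there are two colors, $(a,+)$ and $(a,-)$. Color $(a,\pm)$ has

- $2q(1\pm\delta)\pm\operatorname{sgn}(v_a)$ points at $sv$, for each $v\in G$, and
- $2q(1\mp\delta)|G|$ points at $o$.

If $\ell$ is odd, one more color has $2q$ points at each $sv$ and $2q|G|$ points at $o$. Multiplying all counts by the denominator of $\delta$ makes them integral and changes none of the averages below, so we omit this factor.

Every color has $4q|G|$ points, every grid location has $2q\ell$ points, and half of all points are at $o$.

*A good solution.* Open a center at every location. Consider a grid line in direction $a$ and an integer $t$ with $|t|<q$. Send $q-|t|$ points of color $(a,+)$ from position $t+\frac12$ to position $t-\frac12$, and the same number of color $(a,-)$ in the opposite direction. All other points stay where they are.

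Each location has enough points of its own to send. Indeed, it has at least $q-1$ of each color, and the senders for $t=0$ have at least $q+1$. The moves cancel the terms $\pm\operatorname{sgn}(v_a)$, so every color has proportion in $[(1-\delta)/\ell,(1+\delta)/\ell]$ in every cluster. No point travels farther than $s$. Hence $R\le\lambda s^p=(1-\lambda)\varepsilon$.

*Color-blind lotteries.* Fix $h=(a,+)$ and define $\kappa(y)=\min\{1,\max\{0,y_a/(sq)\}\}$ on $\mathbb R^m$. Since $0\le\kappa\le1$, every solution satisfies

$$\mathcal V_h\ge\sum_{i\in S}\kappa(i)\Big(c^i_h-\frac{1+\delta}\ell\|c^i\|_1\Big)=\sum_j\kappa(\phi(j))\Big(\mathbf 1[\chi(j)=h]-\frac{1+\delta}\ell\Big).$$

The last bracket sums to $\operatorname{sgn}(v_a)$ over the points at $sv$, and to $-4q\delta|G|\ge-2q|G|$ over the points at $o$. By color-blindness, $\mathbb E\,\kappa(\phi(j))$ depends only on the location of $j$. Moreover,

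$$\sum_{v\in G}\operatorname{sgn}(v_a)\kappa(sv)=\frac{|G|}4,\qquad |\kappa(y)-\kappa(sv)|\le\frac{|y_a-sv_a|}{sq},\qquad \kappa(y)\le\frac{|y_a-o_a|}{2sq^2}.$$

Let $b_a=\frac1n\sum_j\mathbb E|\phi(j)_a-j_a|$ be the mean displacement along axis $a$. Combining these facts and dividing by $n_h=4q|G|$ gives

$$\frac{\mathbb E\,\mathcal V_h}{n_h}\ge\frac1{4q}\Big(\frac14-\frac{2b_a}{sq}\Big).\tag{8}$$

Let $\bar d=\frac1n\sum_j\mathbb E\,d(j,\phi(j))$. For both norms, $\frac1m\sum_ab_a\le\bar d/L$. There are two cases.

- If $\bar d\ge Lsq/16$, then equal group sizes and Jensen's inequality give
$$\mathbb E\bar U\ge\lambda\bar d^{\,p}\ge(1-\lambda)\,\varepsilon L^pq^p/256\ge(1-\lambda)T/256.$$
- Otherwise, the average of (8) over $a$ is at least $1/(32q)\ge T/64$. The colors $(a,+)$ are at least a third of all colors, so $\mathbb E\bar U\ge(1-\lambda)T/192$. ∎

### Proof of Proposition 5.3

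Take an integer $K\ge1$, let $N=K(m+1)$, and define $s$ by $\lambda s=(1-\lambda)/(mN)$. The locations are $0,s,\dots,ms$, and $k=m+1$. For $1\le a\le m$, color $(a,\pm)$ has $K\pm1$ points at $(a-1)s$, has $K\mp1$ points at $as$, and has $K$ points at every other location.

Moving one point of each color by one step removes all violations. So the optimum is at most $\lambda s/N=(1-\lambda)\varepsilon$, where $\varepsilon=1/(mN^2)$.

If a zoning has a single nonempty cluster, its mean distance is at least $ms/4$, and so $R\ge(1-\lambda)/(4N)$. Otherwise it separates $(a-1)s$ from $as$ for some $a$. Then $\mathcal V_{(a,+)}=2$, and so $R\ge2(1-\lambda)/N$. Since $1/N=\sqrt{m\varepsilon}$, the claim follows. ∎

## Appendix C: Limitations and Impacts

Our bounds are worst-case, the constants are not optimized, and we report no experiments. Tightness is proved for tolerances proportional to group size and for unrestricted $k$. The instances of Theorem 5.1 have $k$ exponential in $\ell$. When $\log k$ is much smaller than $\ell$, the partitions of [13, 14, 15] give a smaller total imbalance than Theorem 4.4.

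Two questions remain open. For Euclidean Rawlsian zonings with $p=2$, our results place the correct value of $L$ only between $\sqrt\ell$ and $\ell$. We also do not know how much welfare can be kept if the designer only places the centers and everyone goes to the nearest one.

Finally, our zones may be disconnected, and they are drawn using demographic data. Whether such a rule is acceptable or lawful depends on the application.
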